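# Lifted Tight Decomposition Functions: Nearly Exact Interval Reachability with an Optimal Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abate, Dutreix and Coogan showed that every locally Lipschitz system with disturbances has a tight decomposition function. The resulting hyperrectangles are the best that any decomposition function for that system provides, but they can be much larger than the interval hull of the reachable set. We show that auxiliary state variables close this gap, and we determine how many are needed. Given an $n$-dimensional system, a finite horizon and a compact hyperrectangle, we construct a time-invariant lifted system of dimension $O(n/\sqrt\varepsilon)$ whose tight decomposition function recovers the interval hull to within $\varepsilon\le1$. One lift serves all times in the horizon and all initial sets whose trajectories stay in the hyperrectangle. The implied constant is linear in the horizon and depends otherwise only on the size of the hyperrectangle and on bounds for the vector field there. We also prove that the dependence on $n$, on $\varepsilon$ and on the horizon is optimal in the worst case among time-invariant lifts. The auxiliary variables are defined by optimal control problems, so the result concerns existence and dimension rather than computation time.

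## I. Introduction

A decomposition function turns a system with disturbances into a deterministic monotone system, one trajectory of which encloses the reachable sets in hyperrectangles. Following the discrete-time construction of Yang and Ozay [2], Abate, Dutreix and Coogan [1] proved that every locally Lipschitz system has a *tight* decomposition function, whose enclosures lie inside those of every other decomposition function. This guarantee is relative. It does not bound the distance from the enclosure to the *interval hull*, the smallest hyperrectangle containing the reachable set.

Later work has produced tractable decomposition functions [3], and has reduced conservatism by using parallelotopes [4], polyhedra [5] and sets with moving parameters [6]. Closest to this paper is the method of redundant states of Shen and Scott [7], [8], in which linear or nonlinear functions of the state are appended to the system. Harapanahalli and Coogan [9] formulate the linear case as a *lifted system*, and Gould, Harapanahalli and Coogan [10] show that their bounds shrink monotonically as variables are added. Linear variables cannot in general drive the error to zero, as we show in Section VI. Arbitrary accuracy is available from other kinds of methods, such as [11]. To our knowledge, no convergence theorem for lifts of general nonlinear systems is known, nor any lower bound on their dimension.

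Our main result replaces the relative guarantee of [1] with an absolute one, under the same regularity assumption. Fix a horizon $T$ and a compact hyperrectangle $\Omega$ on which the vector field is bounded by $B$ and is $L$-Lipschitz in the state. For each integer $k\geq1$, Theorem 1 gives a lift with $O(nk)$ states whose tight decomposition function overestimates the interval hull by at most

$$\frac{6\,(LBT^2+BT+\operatorname{diam}\Omega)}{k^2}.$$

This holds at every time in $[0,T]$ and for every initial set whose trajectories remain in $\Omega$. The dimension is linear in $n$, and the bound has no factor $e^{LT}$.

Our second result is a matching lower bound. Theorem 2 shows that accuracy $\varepsilon$ requires order $n/\sqrt\varepsilon$ states for harmonic oscillators with hyperrectangular initial sets. It requires order $nT/\sqrt\varepsilon$ states for a cubic system with finite initial sets.

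Several ingredients are classical. Representing semiconvex value functions as suprema of parabolas is the basis of max-plus methods [12], and our use of two curvatures follows the Lasry–Lions regularization [13]. In one variable, $k^{-2}$ is the known rate for approximating a fixed function by $k$ parabolas [14]. The difficulty here is to *transport* such an approximation by a time-invariant monotone system without losing the rate, since linear monotone transport schemes are only first-order accurate [15]. The counting step in the lower bound is the standard-example argument from the dimension theory of partial orders [16].

## II. Notation

We write $\preceq$ for the componentwise order and $[x,y]=\{z\mid x\preceq z\preceq y\}$. The interval hull of a nonempty bounded set $S$ is $\operatorname{box}(S)$. Suprema of vectors are componentwise, and $c_+=\max\{c,0\}$. Distances, diameters and Lipschitz constants refer to the maximum norm unless stated otherwise. A map $E:\mathbb R^J\to\mathbb R^J$ is *cooperative* if $E_j(y)$ is nondecreasing in $y_i$ for all $i\ne j$.

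## III. Preliminaries

Consider

$$\dot x=F(x,w),\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad w\in\mathcal W=[\underline w,\overline w],\tag{1}$$

where $\mathcal X$ is a possibly unbounded hyperrectangle, $\mathcal W$ is compact, $F$ is locally Lipschitz, and disturbance signals are piecewise continuous. Let $R^F(t;\mathcal X_0)$ be the set of states reachable from $\mathcal X_0$ at time $t$.

Fix $T>0$ and a compact hyperrectangle $\Omega\subseteq\mathcal X$. A nonempty set $\mathcal X_0$ is *admissible* if every trajectory from it exists and stays in $\Omega$ on $[0,T]$. Let $B>0$ bound $F$ on $\Omega\times\mathcal W$, and let $L$ be a Lipschitz constant of $F$ in $x$ there.

We will apply the theory of [1] to a second system $\dot z=G(z,w)$ on $\mathbb R^N$. A *decomposition function* for it is a locally Lipschitz map $d(z,w,\widehat z,\widehat w)$, defined when $(z,w)$ and $(\widehat z,\widehat w)$ are ordered, with $d(z,w,z,w)=G(z,w)$. Each $d_i$ must be nondecreasing in $w$ and in $z_j$ for $j\ne i$, and nonincreasing in $\widehat z$ and $\widehat w$. Its *embedding system* is

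$$\dot{\underline z}=d(\underline z,\underline w,\overline z,\overline w),\qquad \dot{\overline z}=d(\overline z,\overline w,\underline z,\underline w),\qquad \underline z\preceq\overline z.\tag{2}$$

**Proposition 1** ([1, Propositions 1 and 2, Theorem 1]). *Let $G$ be locally Lipschitz. For any decomposition function, a trajectory of $G$ that starts in $[\underline z(0),\overline z(0)]$ stays in $[\underline z(t),\overline z(t)]$ while the solution of (2) exists. There is a tight decomposition function, which makes these hyperrectangles smallest. For it, (2) reads*

$$\dot{\underline z}_i=\min_{\substack{z\in[\underline z,\overline z],\ z_i=\underline z_i\\ w\in\mathcal W}}G_i(z,w),\qquad \dot{\overline z}_i=\max_{\substack{z\in[\underline z,\overline z],\ z_i=\overline z_i\\ w\in\mathcal W}}G_i(z,w).\tag{3}$$

If $G$ is globally Lipschitz, so is the right side of (3). Since $\dot{\underline z}_i\le\dot{\overline z}_i$ whenever $\underline z_i=\overline z_i$, solutions then exist and remain ordered for all $t\ge0$.

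## IV. Tight Decomposition Functions for Lifted Systems

In this section we construct a system to which (3) can be applied with almost no loss.

**Definition 1** (Lift). A *lift* of (1) of dimension $N$ consists of a $C^1$ map $g:\mathbb R^n\to\mathbb R^N$, whose first $n$ components are $x$, and a locally Lipschitz map $G:\mathbb R^N\times\mathcal W\to\mathbb R^N$, such that

$$G(g(x),w)=Dg(x)F(x,w)\quad\text{on }\Omega\times\mathcal W.$$

Given a decomposition function for $G$ and an admissible $\mathcal X_0$, solve (2) from $\operatorname{box}(g(\mathcal X_0))$ and put

$$S(t)=\{x\in\Omega\mid \underline z(t)\preceq g(x)\preceq\overline z(t)\}.\tag{4}$$

By Proposition 1, these sets form an *invariant tube*: $\mathcal X_0\subseteq S(0)$, and any trajectory $x:[t,t']\to\Omega$ of (1) with $x(t)\in S(t)$ has $x(t')\in S(t')$. In particular $R^F(t;\mathcal X_0)\subseteq S(t)$.

**Definition 2** (Accuracy). A lift, together with a decomposition function for it, is *$\varepsilon$-accurate on $\mathcal X_0$* if the solution of (2) exists on $[0,T]$ and

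$$S(t)\subseteq\operatorname{box}(R^F(t;\mathcal X_0))+[-\varepsilon,\varepsilon]^n\qquad\text{for all }t\in[0,T].$$

We first give a device for producing cooperative vector fields. Let $K$ be compact, let $h:K\to\mathbb R^J$ be continuous, and let $D_1,\dots,D_J:K\to\mathbb R$ be bounded and upper semicontinuous. Consider finitely many constraints $y_j\le\beta(t)$, each with $\beta$ of class $C^1$ on a common compact time interval. An index $j$ may occur in several constraints. Call $x\in K$ *feasible* at time $t$ if $y=h(x)$ satisfies all of them. The family is a *barrier* if, for each of its constraints,

$$x\text{ feasible at }t\ \text{ and }\ h_j(x)=\beta(t)\quad\Longrightarrow\quad D_j(x)<\dot\beta(t).\tag{5}$$

**Lemma 1.** *Given finitely many barriers, there are $\zeta>0$ and a globally Lipschitz cooperative map $E$ such that $E_j(h(x))\ge D_j(x)+\zeta$ on $K$ and the following holds. If a $C^1$ curve with $\dot y\preceq E(y)$ satisfies all constraints of one barrier at some time, it satisfies them for the rest of that barrier's interval.*

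*Proof.* Put

$$E_j(y)=\zeta+\max_{x\in K}\Big[D_j(x)-\Lambda\sum_i(h_i(x)-y_i)_+-\Lambda\,(y_j-h_j(x))_+\Big].$$

For any $\zeta,\Lambda>0$, this map is Lipschitz and cooperative, and $E_j(h(x))\ge D_j(x)+\zeta$.

Fix a constraint $(j,\beta)$ of a barrier and define the continuous function

$$\rho(x,t)=\max_{(j',\beta')}(h_{j'}(x)-\beta'(t))_++(\beta(t)-h_j(x))_+,$$

where the maximum is over that barrier. By (5) and upper semicontinuity, $D_j-\dot\beta\le-3\zeta$ on the compact set $\{\rho=0\}$ if $\zeta$ is small. Then $\rho$ is bounded away from zero on the compact set $\{D_j-\dot\beta\ge-2\zeta\}$. Hence $D_j-\dot\beta-\Lambda\rho\le-2\zeta$ everywhere if $\Lambda$ is large. Choose $\zeta$, and then $\Lambda$, to serve all constraints of all the barriers.

Suppose $y$ satisfies the barrier at time $t$ and $y_j=\beta(t)$. The penalty in $E_j(y)$ is at least $\Lambda\rho(x,t)$, so $E_j(y)\le\dot\beta(t)-\zeta$. Thus every constraint that holds with equality holds strictly just afterwards, and the constraints can never begin to fail. ∎

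It is convenient to cut off the dynamics outside $\Omega$. Let $P$ be the coordinatewise projection onto $\Omega$, and set

$$\Omega'=\Omega+[-BT,BT]^n,\qquad \widetilde F(x,w)=\Big(1-\frac{\operatorname{dist}(x,\Omega)}{BT}\Big)_+F(Px,w).$$

The field $\widetilde F$ equals $F$ on $\Omega$, is bounded by $B$, and is $(L+1/T)$-Lipschitz in $x$. It leaves $\Omega'$ invariant in both time directions.

The next proposition bounds one scalar output with $O(k)$ variables and error $O(k^{-2})$.

**Proposition 2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be smooth. Suppose that for some constants $\varphi_0$ and $A>0$:*

1. *$|\varphi-\varphi_0|\le A$ on $\Omega'$, and $|\nabla\varphi\cdot\widetilde F|\le A/T$ on $\Omega'\times\mathcal W$;*
2. *for each fixed $w$, the function $t\mapsto\nabla\varphi(x(t))\cdot\widetilde F(x(t),w)$ is $(A/T^2)$-Lipschitz along every trajectory of $\widetilde F$ in $\Omega'$.*

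*Then for each integer $k\ge1$ there are $J\le C_1k$, with $C_1$ an absolute constant, a smooth map $h:\mathbb R^n\to\mathbb R^J$ with $h_1=\varphi$, and a globally Lipschitz cooperative map $E$, such that*

$$Dh(x)F(x,w)\preceq E(h(x))\quad\text{on }\Omega\times\mathcal W.\tag{6}$$

*Moreover, if $\mathcal X_0$ is admissible and a $C^1$ curve satisfies $\dot y\preceq E(y)$ and $y(0)\preceq\sup_{\mathcal X_0}h$, then*

$$y_1(t)\le\sup\varphi(R^F(t;\mathcal X_0))+6A/k^2\qquad\text{for all }t\in[0,T].\tag{7}$$

The proof encodes the future of the output in a function of one variable that moves left at unit speed. Upper bounds on this function are carried by short moving intervals, called bricks. A brick is handed from one stationary cell to the next. There are too many cells to give each its own variable, but they can be sorted into $O(k)$ chains, and two variables suffice for a chain.

*Proof.* Replace $t$ by $kt/T$ and $\varphi$ by $k^2(\varphi-\varphi_0)/A$. The horizon is now $k$. On $\Omega'$ we have $|\varphi|\le k^2$ and $|\nabla\varphi\cdot\widetilde F|\le k$, and the Lipschitz constant in condition 2 is $1$. We must prove (7) with error $6$. All states below lie in $\Omega'$.

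**Step 1: the profile.** Let $\mu(x)=\max_w\nabla\varphi(x)\cdot\widetilde F(x,w)$. This function is $1$-Lipschitz in time along trajectories. For $a\in\mathbb R$ define

$$u(a,x)=\sup_{\tau\ge0,\ \xi\in R^{\widetilde F}(\tau;\{x\})}\Big[\varphi(\xi)+\tfrac12\mu(\xi)^2-(a-\tau-\mu(\xi))^2\Big].$$

For bounded $a$, only bounded $\tau$ matter. By Grönwall's inequality, $u$ is therefore Lipschitz on bounded subsets of $\mathbb R\times\Omega'$. It has four further properties.

- **(U1)** $u\le2k^2$, and $u(a,x)+a^2$ is convex in $a$.
- **(U2)** If $x'\in R^{\widetilde F}(\tau;\{x\})$, then $u(a,x')\le u(a+\tau,x)$.
- **(U3)** For each $x$ there is $a$ with $|a|\le k/2$ and $\varphi(x)\le u(a,x)-a^2$.
- **(U4)** If $\varphi\le m$ on $R^{\widetilde F}(t_1;\{x\})$, then $u(a,x)\le m+(a-t_1)^2$ for all $a$.

Property (U1) is immediate, and (U2) follows by concatenating trajectories. For (U3), take $\tau=0$ and $a=\mu(x)/2$.

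For (U4), fix $(\tau,\xi)$ and write $\Delta=t_1-\tau$ and $\mu=\mu(\xi)$. Then

$$\varphi(\xi)+\mu\Delta-\tfrac12\Delta^2\le m.$$

If $\Delta\ge0$, this follows by continuing from $\xi$ with a constant disturbance attaining $\mu(\xi)$. If $\Delta<0$, it follows by integrating $\frac{d}{dt}\varphi(x(t))\le\mu+(\tau-t)$ over $[t_1,\tau]$ along a trajectory leading to $\xi$. So the bracket defining $u$ is at most

$$m+\tfrac12(\Delta-\mu)^2-(a-t_1+\Delta-\mu)^2\le m+(a-t_1)^2.$$

**Step 2: bricks and cells.** We now let time $t$ run over $[-k,0]$, with $0$ the instant at which the output is to be bounded. Fix an integer $m$ with $|m|\le k^2$. To each $i\in\{\pm1,\dots,\pm2k\}$ attach the following data:

- $\sigma$, the power of two with $\sigma\le|i|<2\sigma$, and $\ell=\eta\sigma$, where $\eta=2^{-10}$;
- $\gamma$, the least multiple of $\sigma$ with $\gamma\ge m+i^2$;
- $r=\operatorname{sgn}(i)\sqrt{\gamma-m}$;
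- $q$, an integer nearest to $r/(2\ell)$, and $\widehat r=2q\ell$;
- $\lambda=r-6\ell$ if $i>0$, and $\lambda=r$ if $i<0$.

Then $|i|\le|r|<|i|+\frac12$, with $r=\pm1$ for $i=\pm1$. Also $|r-\widehat r|\le\ell$, and both $|r|$ and $|\widehat r|$ lie in $[\sigma,2\sigma]$.

The *brick* with index $i$ is the interval

$$I(t)=[\lambda-t+\omega(t),\ \lambda-t+6\ell-\omega(t)],\qquad\omega(t)=\nu(t+k),$$

where $\nu>0$ will be fixed in Step 4. For $s\in\mathbb Z$, the tuple $\kappa=(\sigma,q,\gamma,s)$ has *phase*

$$\theta=(\lambda-t)/\ell-s.$$

It is *live* at $(m,t)$ if $\theta\in[0,2]$. In that case

$$0\le r-t-s\ell\le8\ell.\tag{8}$$

A *cell* is a tuple that is live for some $m$, $i$ and $t$. There are finitely many cells, and they do not depend on $\nu$.

**Step 3: chains.** Give a cell the *axis* $b=s\ell-\widehat r/2=(s-q)\ell$, the *priority* $p=\gamma-\widehat r^{\,2}/2$, and the integer *label*

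$$\operatorname{lab}\kappa=(s-q)\sigma+\big((\gamma/\sigma)\bmod\sigma\big).$$

Note that $b\le\eta\operatorname{lab}\kappa<b+\ell$. Two cells are in the same *chain* if they agree in each of

$$\operatorname{lab}\kappa,\qquad q,\qquad(\log_2\sigma)\bmod4,\qquad\lfloor\gamma/\sigma^2\rfloor\bmod5.$$

By (8), $|s\ell|\le4k$, so $|\eta\operatorname{lab}\kappa|\le7k$. Since $|q|\le1/\eta$, there are $O(k)$ chains, with an absolute constant.

Let $\kappa$ be live at $(m,t)$, and let $\kappa'\ne\kappa$ be in the same chain with $p'\ge p$. Primes denote the data of $\kappa'$. We claim that

$$\gamma'\ge m+4+(a+t)^2\qquad\text{whenever }|a-s'\ell'|\le9\ell'.\tag{9}$$

Put $\bar\sigma=\max\{\sigma,\sigma'\}$. Equality of labels gives $|b-b'|\le\eta\bar\sigma$. In the identity

$$a+t=\frac{\widehat r+\widehat r'}2+(a-s'\ell')+(b'-b)+(r-\widehat r)-(r-t-s\ell),$$

the last four terms total at most $19\eta\bar\sigma$ in absolute value. Therefore

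$$(a+t)^2\le\tfrac14(\widehat r+\widehat r')^2+77\eta\bar\sigma^2.$$

Using $m=\gamma-r^2$ and $r^2\ge\widehat r^{\,2}-4\eta\bar\sigma^2$, we obtain

$$\gamma'-m-(a+t)^2\ge(p'-p)+\tfrac14(\widehat r-\widehat r')^2-81\eta\bar\sigma^2.\tag{10}$$

If $\sigma\ne\sigma'$, the two scales differ by a factor of at least $16$. Then $\bar\sigma\ge16$ and $|\widehat r-\widehat r'|\ge\frac78\bar\sigma$, so the right side of (10) is at least $115\bar\sigma^2/1024>4$.

If $\sigma=\sigma'$, membership in one chain forces $\widehat r=\widehat r'$, $s=s'$ and $\gamma\equiv\gamma'\pmod{5\sigma^2}$. Hence $p'-p=\gamma'-\gamma\ge5\sigma^2$, and the right side again exceeds $4$. This proves (9).

**Step 4: the auxiliary variables.** Give the cells distinct ranks $1,\dots,Q$ in order of nondecreasing priority, and let $M=20Q+10$. For a cell $\kappa$ put

$$v=a/\ell-s,\qquad V^+=[0,4],\qquad V^-=[4,8],\qquad f^-=\gamma+\tfrac12-2\nu s,\qquad f^+=f^-+\nu.$$

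Fix $\nu$ so small that $\nu k<\eta$ and $(4k+1)\nu k\le1$, and that every cell has $\gamma\le f^-$ and $f^++\nu\le\gamma+1$. Define

$$\pi_\kappa^\pm(a,c)=20\operatorname{rank}\kappa\pm v-M\operatorname{dist}(v,V^\pm)^2-M\Big(1-\frac{c-f^\pm}{\nu}\Big)_+^2.$$

These functions are $C^1$ and nondecreasing in $c$. By the choice of $M$, they satisfy the following.

- **(P1)** If $\pi_\kappa^\pm(a,c)\ge0$, then $\operatorname{dist}(v,V^\pm)<1$ and $c>f^\pm$. In particular, $\pi_\kappa^\pm<20\operatorname{rank}\kappa+9<M$ everywhere.
- **(P2)** If $v\in V^\pm$ and $c\ge f^\pm+\nu$, then $\pi_\kappa^\pm(a,c)=20\operatorname{rank}\kappa\pm v$.

Set $h_1=\varphi$ and $D_1=\mu$. Assign an index $j\ge2$ to each pair consisting of a chain and a sign, and define

$$h_j(x)=\max_{\kappa\text{ in the chain},\ a\in\mathbb R}\pi_\kappa^\pm(a,u(a,x)).\tag{11}$$

This gives $J\le C_1k$ functions. They will be smoothed in Step 6.

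The maximizers in (11) lie in a bounded set independent of $x\in\Omega'$, so $h_j$ is Lipschitz. Let $D_j(x)$ be the largest value of $-\partial_a\pi_\kappa^\pm$ over the maximizers $(\kappa,a)$, where $\partial_a$ acts on the first argument only. The maximizing triples $(x,\kappa,a)$ form a compact set, so $D_j$ is bounded and upper semicontinuous.

At every interior point of $\Omega'$ where $h_j$ is differentiable,

$$\nabla h_j(x)\cdot\widetilde F(x,w)\le D_j(x)\qquad\text{for all }w\in\mathcal W.\tag{12}$$

For $j=1$ this is the definition of $\mu$. For $j\ge2$, take a maximizer $(\kappa,a)$, and let $x_\tau$ be the state that reaches $x$ in time $\tau$ under the constant disturbance $w$. By (U2), $h_j(x_\tau)\ge\pi_\kappa^\pm(a+\tau,u(a,x))$, with equality at $\tau=0$. Differentiating at $\tau=0^+$ gives (12).

**Step 5: the barriers.** Fix $m$. Divide $[-k,0]$ into finitely many compact intervals, called *stages*, by cutting at the times when some phase is an integer. Throughout a stage, each brick has a *current* cell, with last entry $s$ and phase in $[0,1]$. It also has an *incoming* cell, with last entry $s-1$ and phase in $[1,2]$.

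In the coordinate $v$ of either cell, the left and right endpoints of the brick are

$$v^+=\theta+\omega/\ell\in[0,3),\qquad v^-=\theta+6-\omega/\ell\in(5,8].$$

For each current or incoming cell $\kappa$ and each sign, impose on the corresponding index $j$ the constraint

$$y_j\le\beta_\kappa^\pm(t):=20\operatorname{rank}\kappa\pm v^\pm+M(\theta-1)_+^2.\tag{13}$$

Impose also

$$y_1\le m+5-2kt,\qquad y_j\le M\quad(j\ge2).\tag{14}$$

We show that (13) and (14) form a barrier on each stage, with $K=\Omega'$.

*(a) Bounds at a feasible state.* Let $x$ be feasible at $t$, and consider a cell in (13) with $\theta\le1$. By (P2), its two constraints give $u(a,x)<f^++\nu$ for $v\in(v^+,4]$, and $u(a,x)<f^-+\nu$ for $v\in[4,v^-)$. Hence

$$u(a,x)\le f^++\nu\ \text{ for }a\in I(t),\qquad u(a,x)<f^+\ \text{ for }v\in[4,5].\tag{15}$$

Let $e(a)=u(a,x)-m-(a+t)^2$. The outer endpoint of brick $i$ is $a_i=-t+\operatorname{sgn}(i)(|r|-\omega)$. There we have $u(a_i,x)\le\gamma+1$ and $m+(a_i+t)^2\ge\gamma-1$, so $e(a_i)\le2$.

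Consecutive points $a_i$ are at most $2$ apart, and $e(a)+2a^2$ is convex by (U1). Thus $e\le4$ between consecutive points. Beyond $a_{\pm2k}$ we have $m+(a+t)^2\ge3k^2-1\ge2k^2$, so $e\le0$. Therefore

$$u(a,x)\le m+4+(a+t)^2\qquad\text{for all }a.\tag{16}$$

By (U3), it follows that $\varphi(x)\le m+4-2kt$. Together with (P1), this shows that equality never holds in (14) at a feasible state.

*(b) Location of maximizers.* Let $x$ be any state satisfying (16), and suppose $h_j(x)\ge\beta_\kappa^\pm(t)$ for one of the constraints (13). We show that every maximizer $(\kappa',a)$ in (11) satisfies

$$\kappa'=\kappa,\qquad a\in I(t),\qquad u(a,x)>f^\pm,\qquad\operatorname{dist}(v,V^\pm)<1.\tag{17}$$

We have $\beta_\kappa^\pm\ge20\operatorname{rank}\kappa-8>0$, so (P1) excludes a lower rank for $\kappa'$. If $\kappa'$ had higher rank, (P1) would give $|a-s'\ell'|<9\ell'$ and $u(a,x)>\gamma'$. This is impossible by (9) and (16).

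So $\kappa'=\kappa$, and (P1) gives the last two assertions. The penalties in $\pi^\pm_\kappa$ are nonnegative, so $\pm v\ge\pm v^\pm$. Thus $v\in[v^+,5)$ for the plus sign, and $v\in(3,v^-]$ for the minus sign. In both cases $a\in I(t)$.

*(c) Verification of (5).* Let $x$ be feasible with $h_j(x)=\beta_\kappa^\pm(t)$, and take any maximizer. By (a), conclusion (17) applies.

Suppose $\theta>1$. Then $\kappa$ is incoming, and its value of $f^-$ equals the value of $f^++\nu$ for the current cell of the same brick. So (17) contradicts (15) for that current cell. Hence $\theta\le1$, and

$$\dot\beta_\kappa^\pm=(\nu\mp1)/\ell.$$

For the minus sign, $v\le8$, so $-\partial_a\pi_\kappa^-\le1/\ell<\dot\beta_\kappa^-$.

For the plus sign, (15) and (17) exclude $v\in[4,5)$. So $v\in V^+$, and $-\partial_a\pi_\kappa^+=-1/\ell<\dot\beta_\kappa^+$. This proves (5).

**Step 6: conclusion.** Apply Lemma 1 to the barriers for all $m$ and all stages, obtaining $E$ and $\zeta$. Neither depends on the initial set.

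Let $\mathcal X_0$ and $y$ be as in the statement, and fix $t_1\in[0,k]$. Put $m=\lceil\sup\varphi(R^F(t_1;\mathcal X_0))\rceil$, so that $|m|\le k^2$. Shift time so that $y$ starts at $t=-t_1$. By admissibility, $F$ and $\widetilde F$ have the same trajectories from $\mathcal X_0$ over the horizon. So (U4) gives, at the starting time,

$$u(a,x)\le m+(a+t)^2\qquad\text{for all }a\text{ and all }x\in\mathcal X_0.$$

In particular (16) holds, and so $h(x)$ satisfies (14). On each brick $|a+t|\le|r|$, so $u(a,x)\le\gamma\le f^\pm$ there. This rules out (17), and so $h(x)$ satisfies (13). Hence $y$ satisfies all the constraints at the starting time.

Lemma 1 preserves the constraints to the end of the stage. At the start of the next stage, each constraint is either unchanged or belongs to a new incoming cell. Such a cell has $\theta=2$, so its thresholds exceed $M$ and its constraints follow from (14). By induction the constraints hold at $t=0$. There $y_1\le m+5$, which is (7).

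It remains to make $h$ smooth and prove (6). By (12) and Lemma 1,

$$\nabla h_j\cdot\widetilde F(\cdot,w)\le E_j(h)-\zeta\quad\text{almost everywhere on }\Omega'.$$

For $j\ge2$, extend $h_j$ to a Lipschitz function on $\mathbb R^n$ and mollify it at radius $\varrho$. Subtract a constant of order $\varrho$ so that the result is at most $h_j$. The maps $h$, $E$ and $\widetilde F$ are Lipschitz, and $\Omega$ lies in the interior of $\Omega'$. So on $\Omega$ the displayed inequality persists with an error $O(\varrho)$, uniformly in $w$. For small $\varrho$ this gives (6). Since $h$ has only decreased, (7) remains valid. ∎

Applying Proposition 2 to each face of the interval hull yields the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every system (1), every $\Omega$ and $T$ as in Section III, and every integer $k\ge1$, there is a lift of dimension $N\le Cnk$, with $g$ smooth and $G$ globally Lipschitz, which with its tight decomposition function is $\varepsilon$-accurate on every admissible set $\mathcal X_0$, where*

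$$\varepsilon=\frac{6\,(LBT^2+BT+\operatorname{diam}\Omega)}{k^2}.$$

*Moreover, $2n$ fixed entries of the embedding state are, up to sign, the endpoints of a hyperrectangle $H(t)$ such that, for all $t\in[0,T]$,*

$$R^F(t;\mathcal X_0)\subseteq S(t)\subseteq H(t)\subseteq\operatorname{box}(R^F(t;\mathcal X_0))+[-\varepsilon,\varepsilon]^n.$$

*Proof.* Let $A=LBT^2+BT+\operatorname{diam}\Omega$. Each of the $2n$ outputs $\varphi=\pm x_i$ has oscillation at most $\operatorname{diam}\Omega+2BT$ on $\Omega'$. Its rate $\pm\widetilde F_i(\cdot,w)$ is bounded by $B$ and is $B(L+1/T)$-Lipschitz along trajectories. So Proposition 2 applies with this $A$, and gives maps $h^\varphi$ and $E^\varphi$.

Let $g(x)=(x,(h^\varphi(x))_\varphi)$. For $z=(x,(y^\varphi)_\varphi)$, define $G$ by

$$\dot x=\widetilde F(x,w),\qquad\dot y_j^\varphi=\min\big\{\nabla h_j^\varphi(x)\cdot\widetilde F(x,w),\ E_j^\varphi(y^\varphi)\big\}.\tag{18}$$

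This field is globally Lipschitz, because $\widetilde F$ has compact support. By (6), the minimum equals its first argument at $z=g(x)$ for $x\in\Omega$. Thus $(g,G)$ is a lift, of dimension at most $n+2nC_1k$.

In (3), the maximum defining $\dot{\overline y}{}_j^\varphi$ runs over points with $y^\varphi\preceq\overline y^\varphi$ and $y_j^\varphi=\overline y_j^\varphi$. Since $E^\varphi$ is cooperative, $\dot{\overline y}{}^\varphi\preceq E^\varphi(\overline y^\varphi)$. Also $\overline y^\varphi(0)=\sup_{\mathcal X_0}h^\varphi$. Hence (7) holds for each $\overline y^\varphi$, and

$$H(t)=\prod_{i=1}^n\big[-\overline y_1^{\,-x_i}(t),\ \overline y_1^{\,x_i}(t)\big]$$

has the stated properties. ∎

The first block of (18) does not involve the auxiliary variables. So, as long as the enclosure of [1] stays in $\Omega$, it is the first block of the lifted enclosure and contains $S(t)$.

With more outputs, the same construction recovers the reachable set itself, convex or not.

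**Corollary 1.** *Fix (1), $\Omega$ and $T$. For $0<\varepsilon\le1$ there is a lift of dimension $O(\varepsilon^{-n-1})$ whose tight decomposition function gives sets $S(t)$ within Euclidean Hausdorff distance $\varepsilon$ of $R^F(t;\mathcal X_0)$, for all admissible $\mathcal X_0$ and all $t\in[0,T]$.*

*Proof.* All distances here are Euclidean. Use (18) with the outputs $\varphi(x)=-\|x-\xi\|^2$, where $\xi$ ranges over an $(\varepsilon/4)$-net of $\Omega$ with $O(\varepsilon^{-n})$ points. These satisfy the hypotheses of Proposition 2 with a common $A$. Choose $k=O(1/\varepsilon)$ so that $6A/k^2\le\varepsilon^2/4$.

If $x\in S(t)$ and $\|x-\xi\|\le\varepsilon/4$, then (7) gives

$$\operatorname{dist}(\xi,R^F(t;\mathcal X_0))^2\le\varepsilon^2/16+\varepsilon^2/4.$$

Hence $\operatorname{dist}(x,R^F(t;\mathcal X_0))<\varepsilon$. ∎

## V. Lower-Bounding the Dimension of a Lift

We now show that the dimension in Theorem 1 has the best possible order. The proof uses only the form (4) and the invariance of the tube. It therefore also covers any refinement of the embedding system that keeps these two properties.

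**Theorem 2.** *Let $n$ be even and $0<\varepsilon\le1/4$. The following bounds hold for every lift and every decomposition function for it. In both systems, $l=1,\dots,n/2$.*

*(a) Let $\dot x_{2l-1}=-x_{2l}$ and $\dot x_{2l}=x_{2l-1}$, with $\Omega=[-3,3]^n$ and $T=\pi/2$. If the lift is $\varepsilon$-accurate on every admissible hyperrectangle, then*

$$N\ge\frac{n}{16\sqrt\varepsilon}.$$

*(b) Let $\dot x_{2l-1}=1-x_{2l-1}^2$ and $\dot x_{2l}=-2x_{2l-1}(1-x_{2l-1}^2)$, with $\Omega=[-1,1]^n$ and $T\ge1$. If the lift is $\varepsilon$-accurate on every finite admissible set, then*

$$N\ge\frac{nT}{8\sqrt\varepsilon}.$$

*Proof.* Suppose there are points $x^\alpha\in\Omega$ and sets $S_\alpha$ of the form (4), with a common index set, such that

$$x^\alpha\in S_{\alpha'}\iff\alpha\ne\alpha'.\tag{19}$$

Then there are at most $2N$ indices. Indeed, each $x^\alpha$ violates one of the $2N$ inequalities defining $S_\alpha$. If two indices both used the upper bound on $g_j$, then (19) would give both $g_j(x^\alpha)>g_j(x^{\alpha'})$ and the reverse inequality. Lower bounds are treated in the same way.

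We call $(x_{2l-1},x_{2l})$ block $l$.

(a) Let $\mathcal X_0^l$ be the product of $[-1,1]^2$ in block $l$ and $[-2,2]^2$ in every other block. This set is admissible. Take indices $\alpha=(l,\tau)$, where $\tau\in[0,\pi/4]$ is a multiple of $3\sqrt\varepsilon$. Let $S_\alpha$ be the set (4) at time $\tau$ for $\mathcal X_0^l$. Let $x^\alpha$ equal $(1+2\varepsilon)(\cos\tau,\sin\tau)$ in block $l$ and zero elsewhere.

The trajectory through $x^\alpha$ at time $\tau$ has $x_{2l}(T)=1+2\varepsilon$, whereas $R^F(T;\mathcal X_0^l)=\mathcal X_0^l$. Invariance and accuracy give $x^\alpha\notin S_\alpha$.

Now let $\alpha'=(l',\tau')\ne\alpha$. We check that $x^\alpha\in R^F(\tau';\mathcal X_0^{l'})\subseteq S_{\alpha'}$. If $l'\ne l$, this holds because $1+2\varepsilon\le2$. If $l'=l$, put $\Delta=|\tau-\tau'|\in[3\sqrt\varepsilon,\pi/4]$. Then

$$\sin\Delta\le\cos\Delta\le1-\Delta^2/3\le1-3\varepsilon.$$

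Since $(1+2\varepsilon)(1-3\varepsilon)\le1$, rotating $x^\alpha$ backward by $\tau'$ places it in $\mathcal X_0^l$.

Thus (19) holds with at least $(n/2)/(4\sqrt\varepsilon)$ indices.

(b) Take indices $\alpha=(l,\tau)$, where $\tau\in[0,T]$ is a multiple of $2\sqrt\varepsilon$. There are at least two. Let $x^\alpha$ be the initial point of the trajectory whose block $l$ is

$$\big(\tanh(t-\tau),\ -\tanh^2(t-\tau)\big)$$

and whose other blocks rest at $(1,-1)$. This trajectory stays in $\Omega$. Let $S_\alpha$ be the set (4) at time $0$ for the initial set $\{x^{\alpha'}\mid\alpha'\ne\alpha\}$.

We have $\tanh^2(2\sqrt\varepsilon)\ge4\varepsilon\tanh^21\ge2\varepsilon$. So at time $\tau$, every trajectory from that initial set has $x_{2l}\le-2\varepsilon$. The trajectory from $x^\alpha$ has $x_{2l}(\tau)=0$, and therefore $x^\alpha\notin S_\alpha$.

Thus (19) holds with at least $(n/2)\,T/(2\sqrt\varepsilon)$ indices. ∎

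In (a), the quantity $LBT^2+BT+\operatorname{diam}\Omega$ is an absolute constant. In (b), we may take $B=1$ and $L=4$, so it is at most $7T^2$. By Theorems 1 and 2, the least dimension of an $\varepsilon$-accurate lift is $\Theta(n/\sqrt\varepsilon)$ in (a) and $\Theta(nT/\sqrt\varepsilon)$ in (b), with absolute constants.

## VI. Example

This example shows that the auxiliary variables must be allowed to be nonlinear. Consider

$$\dot x_1=0,\qquad\dot x_2=x_1^2,\qquad\dot x_3=1,\qquad\dot x_4=x_2-x_3x_1^2,$$

with $\mathcal X_0=[-1,1]\times\{0\}^3$, $T=2$ and $\Omega=[-2,2]^4$. The trajectories from $\mathcal X_0$ are $(x_1,\,x_1^2t,\,t,\,0)$. So $\mathcal X_0$ is admissible, and $x_4=0$ on every reachable set.

Take any invariant tube of convex sets. At time $1$ it contains $(\pm1,1,1,0)$, and hence their midpoint $(0,1,1,0)$. The trajectory through the midpoint reaches $(0,1,2,1)$ at time $2$. The tube therefore overestimates $x_4$ by at least $1$.

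This applies to the tight decomposition function of [1], and to every invariant tube of parallelotopes, polyhedra or ellipsoids. In particular it applies to lifts with any number of linear auxiliary variables. By contrast, Theorem 1 gives error $O(N^{-2})$ with $N$ states.

## VII. Discussion and Conclusion

On a finite horizon and a compact region, the conservatism left by the tight decomposition function of [1] can be made arbitrarily small. The same formula (3), applied to a lifted system, recovers the interval hull to within $\varepsilon$ using order $n/\sqrt\varepsilon$ states. In the worst case, no lift achieves a smaller order.

The results have two limitations. First, Theorem 1 counts states only. Evaluating $g$ and its initial bounds requires solving optimal control problems. We have not bounded the Lipschitz constant of $G$, and the constant $C$ is large. Second, Theorem 2 concerns auxiliary variables that are fixed functions of the current state. It does not apply to time-varying representations such as those of [6].

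Two questions remain open. One is whether the rate of Theorem 1 can be attained by efficiently computable lifts for structured systems. The other is whether the exponent in Corollary 1 is optimal.
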